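# A Factor-Two Barrier for Label Ranking with Neutral Embeddings and Small Pre-Image Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The least squares approach to label ranking embeds the rankings of $K$ labels in a Euclidean space, performs a regression there, and solves a pre-image problem. The Kemeny embedding is consistent for Kendall's $\tau$, but its pre-image problem is hard. The footrule embedding has a pre-image linear program of size $K^2$, but loses a factor $2$ in risk. We prove that this factor is a sharp threshold for *neutral* embeddings, whose distances do not depend on the names of the labels. If such an embedding, with any deterministic decoder, guarantees $2-\varepsilon$ times the Bayes risk with sensitivity $B$ to the regression error, then its pre-image problem requires linear programs of size $K^{-1}\exp\big(\Omega(\varepsilon^2B^{-1}\sqrt{K/\log K})\big)$. For neutral embeddings with bounded sensitivity and polynomial-size programs, this determines the asymptotic trade-off between multiplicative and additive error. Without neutrality, we prove a weaker bound for embeddings of distortion close to $1$.

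## 1. Introduction

In label ranking, a learner receives an input and must order a fixed set of $K$ labels. Predictions are usually evaluated by their Kendall's $\tau$ distance to the observed ranking.

Korba, Garcia and d'Alché-Buc (2018) treat this task in two steps. They first regress an embedding $\phi(\sigma)$ of the ranking on the input. They then return the ranking whose embedding is closest to the regression output. The choice of $\phi$ governs both the statistical guarantee and the cost of this pre-image step, and none of their three embeddings does well on both counts for Kendall's $\tau$. The Kemeny embedding is consistent, but its pre-image problem is NP-hard. The Hamming and Lehmer embeddings are easy to decode, but target other losses.

This raises the question of how close to the Bayes risk one can get when the pre-image problem is a small linear program. A linear change of coordinates in the Hamming embedding gives a factor $2$. We show that neutral embeddings cannot do asymptotically better, unless their predictions are very sensitive to regression errors.

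There are three contributions.

1. For every neutral embedding with bounded sensitivity that improves the factor $2$ by a constant, we prove a stretched-exponential lower bound on the size of the pre-image linear program. We assume nothing about the features or the dimension, and the program need not be symmetric.
2. In the same class, we find which combinations of a multiplicative error $\alpha$ and a normalized additive error $\beta$ are compatible with polynomial size. The boundary is asymptotically the line $\alpha+3\beta=2$.
3. For arbitrary embeddings, we show that distortion $1+\varepsilon$ requires size $\exp(\Omega(\min\{K,\varepsilon^{-1/2}\}))$.

Section 2 gives notation and earlier work, and Section 3 the statistical setting. Section 4 presents the embeddings and the upper bound. Section 5 states and discusses the lower bounds, whose proofs are in the Supplementary material.

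## 2. Preliminaries

### 2.1 Mathematical background and notations

Let $K\ge2$ and $N=\binom K2$. A ranking $\sigma\in\mathfrak S_K$ sends each label to its rank, and $\bar\sigma$ is the reversed ranking. Kendall's distance $\Delta_\tau(\sigma,\pi)$ counts the pairs that $\sigma$ and $\pi$ order differently. Spearman's footrule is $\Delta_F(\sigma,\pi)=\sum_i|\sigma(i)-\pi(i)|$. Diaconis and Graham (1977) proved that
$$\Delta_\tau\le\Delta_F\le2\Delta_\tau. \tag{1}$$
For fixed $\sigma$ and uniform $\pi$, the two distances have means $N/2$ and $(K^2-1)/3$.

The *extension complexity* $\mathrm{xc}(Q)$ of a polytope $Q$ is the least number of facets of a polytope having $Q$ as an affine image. It measures the smallest linear program whose fixed feasible region allows every linear objective to be optimized over $Q$. We have $\dim Q\le\mathrm{xc}(Q)$. We use the following consequence of Farkas' lemma (Yannakakis, 1991).

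**Factorization.** There are $\mathrm{xc}(Q)+1$ nonnegative functions on $Q$ such that every affine function that is nonnegative on $Q$ is a nonnegative combination of them.

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2 Related work

Comparison inequalities for least squares surrogates were established by Ciliberto et al. (2016). Struminsky et al. (2018) quantify guarantees for inconsistent surrogates, and Ramaswamy and Agarwal (2016) bound the dimension of exactly consistent ones. In social choice, least squares decoding is known as a mean proximity rule. Lahaie and Shah (2014) describe the neutral rules through representations of $\mathfrak S_K$, a viewpoint we also use. The factor $2$ of footrule aggregation is due to Dwork et al. (2001).

The closest hardness results concern the Kemeny embedding itself. Its decoding is NP-hard (Bartholdi et al., 1989). Its convex hull, the linear ordering polytope, has extension complexity $2^{\Theta(K)}$ (Maksimenko, 2017; Davis-Stober et al., 2018). That lower bound uses a particular face, which need not survive a change of the loss by a constant factor. We must handle every neutral loss below the threshold, without knowing any of its faces.

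Our analytic tool builds on Fawzi (2021), who drew on Klartag and Regev (2011). Fawzi proved an $\exp(cn^{1/3})$ bound for polytopes approximating the $n\times n$ density matrices in Gaussian width. Lemmas 7 and 9 adapt his argument, and Lemma 8 adds a second-order term to obtain the exponent $1/2$. The distributions we test are blurred cyclic shifts, whose extremal role for rank correlations goes back to Daniels (1950).

## 3. Structured prediction for label ranking

### 3.1 Learning problem

Let $(x,\pi)$ be a random input and its ranking. The normalized risk of a predictor $s$ is
$$\mathcal E(s)=\mathbb E\,\Delta_\tau(s(x),\pi)/N,$$
and $s^*$ denotes a minimizer. An *embedding* is a nonconstant map $\phi$ from $\mathfrak S_K$ to a Euclidean space $\mathcal F$. The surrogate risk $\mathcal R(g)=\mathbb E\|g(x)-\phi(\pi)\|^2$ is minimized by $g^*(x)=\mathbb E[\phi(\pi)\mid x]$.

A *decoder* is a deterministic measurable map $d:\mathcal F\to\mathfrak S_K$. The *pre-image decoder* is
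$$d_\phi(h)\in\operatorname*{argmin}_\sigma\|\phi(\sigma)-h\|^2,$$
with any fixed rule for ties. Write $z_\phi$ for the mean of $\phi$ under the uniform law, and set
$$c_\phi=\max_\sigma\|\phi(\sigma)-z_\phi\|,\qquad Q_\phi=\operatorname{conv}\phi(\mathfrak S_K),\qquad \Delta_\phi(\sigma,\pi)=\|\phi(\sigma)-\phi(\pi)\|^2 .$$

### 3.2 Guarantees for ranking

We relax the form of Theorem 1 of Korba et al. by allowing both a multiplicative and an additive error.

**Definition 1.** Let $\alpha,\beta\ge0$ and $B\ge1$. The pair $(\phi,d)$ has an *$(\alpha,\beta,B)$-guarantee* if, for every data distribution and every measurable $g$,
$$\mathcal E(d\circ g)\le\alpha\,\mathcal E(s^*)+\beta+\frac B{c_\phi}\sqrt{\mathcal R(g)-\mathcal R(g^*)}. \tag{2}$$

We call $B$ the *sensitivity*. Dividing by $c_\phi$ makes it independent of the scale of $\phi$.

For a law $P$ on $\mathfrak S_K$, let $\mathcal E_P(\sigma)=\mathbb E_{\pi\sim P}\Delta_\tau(\sigma,\pi)/N$ and $\mathcal E_P^*=\min_\sigma\mathcal E_P(\sigma)$. Note that $\mathcal E_P(\sigma)+\mathcal E_P(\bar\sigma)=1$. Inequality (2) is equivalent to
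$$\mathcal E_P(d(h))\le\alpha\,\mathcal E_P^*+\beta+\frac B{c_\phi}\|h-\mathbb E_P\phi\|\qquad\text{for all }P,h. \tag{3}$$
For one direction, take a constant input. For the other, condition on $x$ and apply Jensen's inequality.

We say that $\phi$ has *distortion at most $D$* if $a\Delta_\tau\le\Delta_\phi\le Da\Delta_\tau$ for some $a>0$.

## 4. Output embeddings for rankings

### 4.1 Neutral embeddings

An embedding is *neutral* if $\Delta_\phi(\sigma\rho,\pi\rho)=\Delta_\phi(\sigma,\pi)$ for every relabeling $\rho$. The Kemeny and Hamming embeddings are neutral, as is the feature map of any right-invariant kernel. The Lehmer embedding is not neutral for $K\ge3$.

For a neutral embedding, the Gram matrix of the centered vectors $\phi(\sigma)-z_\phi$ is invariant under relabeling. These vectors therefore all have norm $c_\phi$, and $\Delta_\phi(\sigma,\cdot)$ has uniform mean $2c_\phi^2$. The pre-image problem is then exactly the maximization of $\langle h-z_\phi,y\rangle$ over $y\in Q_\phi$. Its size as a linear program is $\mathrm{xc}(Q_\phi)$.

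**Lemma 2.** *If $\phi$ is neutral with distortion at most $D$, then $(\phi,d_\phi)$ has a $(D,0,D)$-guarantee.*

*Proof.* Put $\mu=\mathbb E_P\phi$ and $\hat\sigma=d_\phi(h)$. Expanding squares and using the optimality of $\hat\sigma$ gives, for every $\sigma$,
$$\mathbb E_P\Delta_\phi(\hat\sigma,\pi)-\mathbb E_P\Delta_\phi(\sigma,\pi)\le2\langle h-\mu,\phi(\hat\sigma)-\phi(\sigma)\rangle\le4c_\phi\|h-\mu\|. \tag{4}$$
Take $\sigma$ optimal for $P$, divide by $aN$, and use $2c_\phi^2\le DaN/2$. ∎

The Kemeny embedding $\phi_\tau(\sigma)=(\operatorname{sign}(\sigma(j)-\sigma(i)))_{i<j}$ has distortion $1$, and hence a $(1,0,1)$-guarantee.

### 4.2 The footrule embedding

Define $\phi_F(\sigma)=(\mathbb I\{\sigma(i)\le k\})_{i,k}$. This embedding is neutral and has loss $\Delta_F$. It is a linear image of the permutation matrix, so $\mathrm{xc}(Q_{\phi_F})\le K^2$ and the Hungarian algorithm solves its pre-image problem. The argument of Dwork et al. gives the following.

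**Proposition 3.** *For every $\alpha\in[0,2]$, the pair $(\phi_F,d_{\phi_F})$ has an $(\alpha,\beta,2)$-guarantee with $\beta=\frac{2-\alpha}3\left(1+\frac1K\right)$.*

*Proof.* Lemma 2 and (1) give the case $\alpha=2$. Averaging (4) over a uniform $\sigma$ gives the case $\alpha=0$. The other cases are convex combinations of these two. ∎

## 5. Computational and theoretical analysis

### 5.1 Theoretical limits

Our main result shows what it costs to cross the line $\alpha+3\beta=2$ of Proposition 3.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\phi$ be a neutral embedding and $r=\mathrm{xc}(Q_\phi)$. Let $\varepsilon>0$ and $\alpha,\beta\ge0$ satisfy $\alpha+3\beta\le2-\varepsilon$.*

*(i) If $(\phi,d)$ has an $(\alpha,\beta,B)$-guarantee for some decoder $d$, then*
$$\log(Kr)\ge\frac{c\,\varepsilon^2}{B}\sqrt{\frac K{\log K}}.$$

*(ii) If $\phi$ has distortion at most $2-\varepsilon$, then $\log(Kr)\ge c\,\varepsilon^2\sqrt{K/\log K}$.*

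*(iii) If $\phi$ has distortion at most $D$, and $\mathcal E(d_\phi\circ g^*)\le\alpha\,\mathcal E(s^*)+\beta$ for every data distribution, then*
$$\log(Kr)\ge c\,\varepsilon^{5/2}\sqrt{\frac K{D\log K}}.$$

Thus a neutral embedding with bounded sensitivity and polynomial $r$ must have
$$\alpha+3\beta\ge2-O\big(K^{-1/4}\log^{3/4}K\big).$$
With no additive error, its factor is at least $2-o(1)$. With factor $1$, its additive error is at least $1/3-o(1)$. The footrule embedding attains both limits. Assertion (iii) shows that, at bounded distortion, the obstruction persists even when the regression is exact.

The proof uses one family of distributions. Fix a ranking $\sigma$ and a power of two $T$ with $2\le T\le K$. Write $K=Tm+\ell$ with $0\le\ell<T$. The *rotation law* $P_{\sigma,T}$ is sampled as follows.

1. Fill the last $\ell$ ranks with uniformly chosen distinct labels.
2. Cut the other labels, in the order of $\sigma$, into $T$ blocks of size $m$.
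3. Shuffle each block uniformly, and apply a uniform cyclic shift to the sequence of blocks.

For $1\ll T\le\sqrt K$, the ranking $\sigma$ has risk about $1/3$ and its reverse has risk about $2/3$. Nevertheless, a neutral embedding with a small linear program barely distinguishes this law from the uniform one.

**Theorem 5.** *For every neutral embedding $\phi$ and every rotation law,*
$$\big\|\mathbb E_{P_{\sigma,T}}\phi-z_\phi\big\|\le C\,c_\phi\,T\,\log\!\big(K\,\mathrm{xc}(Q_\phi)\big)\sqrt{\frac{\log K}K}.$$

To prove this, we let disjoint label swaps act on a point of $Q_\phi$. This gives a map from a discrete cube into $Q_\phi$ with orthogonal Fourier coefficients. For the symmetric points we consider, a small linear program forces this map to be nearly affine. Consequently, exchanging two blocks by one coin flip has nearly the same mean as mixing their labels completely. Repeating this $\log_2T$ times turns the rotation law into the uniform law.

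Neutrality can be dropped when the distortion is close to $1$.

**Theorem 6.** *Every embedding with distortion at most $1+\varepsilon$, where $\varepsilon>0$, satisfies*
$$\log\mathrm{xc}(Q_\phi)\ge c\min\{K,\varepsilon^{-1/2}\}.$$

### 5.2 Algorithmic complexity

Table 1 summarizes the results for neutral embeddings with bounded sensitivity and no additive error.

| Embedding | Factor on the Bayes risk | Size of the pre-image linear program |
|---|---|---|
| Footrule | $2$ | at most $K^2$ |
| Any neutral embedding | $2-\varepsilon$, with $\varepsilon$ fixed | at least $\exp(\Omega(\sqrt{K/\log K}))$ |
| Kemeny | $1$ | $2^{\Theta(K)}$ |

Table 1: Guarantees and pre-image complexities.

These lower bounds are unconditional, and they concern linear programs for the pre-image problem. They do not assert NP-hardness. Nor do they conflict with approximation schemes for Kemeny aggregation (Kenyon-Mathieu and Schudy, 2007), which return good rankings without solving that problem exactly.

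## 6. Conclusion

Among neutral embeddings with bounded sensitivity and a polynomial-size pre-image linear program, the footrule embedding has asymptotically optimal guarantees for Kendall's $\tau$. We leave open whether the exponent $\sqrt{K/\log K}$ can be raised to $K$. We also leave open whether distortion $2$ remains the threshold without neutrality: at polynomial size, Theorem 6 only forces distortion $1+\Omega(1/\log^2K)$.

## 7. Supplementary material

### 7.1 Maps from the cube to a small polytope

Fix a polytope $Q\subset\mathcal F$ with $r=\mathrm{xc}(Q)\ge2$, and put $t=\lceil40\log(Kr)\rceil$. Let $\xi$ be a standard Gaussian vector in $\mathcal F$, and set $M=\max_{y\in Q}|\langle\xi,y\rangle|$. Let $w\ge1$ satisfy $\mathbb EM^2\le w^2$.

Let $n\le K$, let $\omega$ be uniform on $\{-1,1\}^n$, and write $\chi_S(\omega)=\prod_{i\in S}\omega_i$. Throughout this subsection,
$$f=\sum_S\chi_Sv_S:\{-1,1\}^n\to Q$$
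has pairwise orthogonal coefficients $v_S$.

A *density* is a function $q\ge0$ with $\mathbb E_\omega q=1$. Call it *flat* if $\|q\|_\infty\le e^t$. Write $\hat q(S)=\mathbb E_\omega[q\chi_S]$. Bonami's hypercontractive inequality (see O'Donnell, 2014) gives, for flat $q$,
$$\sum_St^{-|S|}\hat q(S)^2\le\|q\|_{1+1/t}^2\le e^2. \tag{5}$$

**Lemma 7.** *Let $W$ be a function on the cube that depends on $\xi$. Assume that $\mathbb E_\omega W=1$ and $(\mathbb E_\xi\|W\|_\infty^4)^{1/4}\le K^6$. Assume also that $\mathbb P_\xi(\mathbb E_\omega[qW]<0)\le2e^{-t}$ for every fixed flat density $q$. Then*
$$\mathbb E_\xi\mathbb E_\omega\big[W\langle\xi,f\rangle\big]\le2w.$$

*Proof.* By factorization, $M-\langle\xi,f\rangle=\sum_jb_j(\xi)q_j$, where $b_j\ge0$ and the at most $r+1$ densities $q_j$ do not depend on $\xi$. The left side is at most $2M$, so $b_j\le2M/\|q_j\|_\infty$. Multiplying by $W$ and averaging over $\omega$ gives
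$$M-\mathbb E_\omega[W\langle\xi,f\rangle]\ge-2M\|W\|_\infty\sum_j\Big(e^{-t}+\mathbb I\{q_j\text{ is flat and }\mathbb E_\omega[q_jW]<0\}\Big).$$
By Hölder's inequality, the expectation of the right side is at least
$$-2(r+1)wK^6\big(e^{-t}+2^{1/4}e^{-t/4}\big)\ge-w.$$
Since $\mathbb EM\le w$, the claim follows. ∎

**Lemma 8.** *We have $\sum_{|S|=2}\|v_S\|\le Cwt$.*

*Proof.* Let $p,p'$ range over the two-element subsets of $\{1,\dots,n\}$. After enlarging $\mathcal F$ if necessary, choose orthonormal vectors $u_p$ with $v_p=\|v_p\|u_p$. The variables $\gamma_p=\langle\xi,u_p\rangle$ are independent standard Gaussians. For $\eta\in(0,1]$, set
$$W=1+\eta\sum_p\gamma_p\chi_p+\eta^2\sum_{p\cap p'=\emptyset}\gamma_p\gamma_{p'}\chi_{p\cup p'},$$
where the last sum is over ordered pairs $(p,p')$. Then $\mathbb E_\omega W=1$, and $\|W\|_\infty$ has $L^4$ norm at most $1+K^2+K^4\le K^6$. Odd Gaussian moments vanish, so
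$$\mathbb E_\xi\mathbb E_\omega[W\langle\xi,f\rangle]=\eta\sum_p\|v_p\|.$$
It remains to check the last hypothesis of Lemma 7 with $\eta=c/t$.

Fix a flat $q$. Put $\mu_p=\hat q(p)$, $H_{pp'}=\hat q(p\cup p')\,\mathbb I\{p\cap p'=\emptyset\}$ and $A=H-\mu\mu^\top$. With $u=\eta\langle\gamma,\mu\rangle$,
$$\mathbb E_\omega[qW]=1+u+u^2+\eta^2\gamma^\top A\gamma\ge\tfrac34+\eta^2\gamma^\top A\gamma. \tag{6}$$
By (5), $\|\mu\|\le et$. Hence $\operatorname{tr}A=-\|\mu\|^2\ge-e^2t^2$.

*Step 1: the eigenvalues of $A$ are at least $-Ct$.* Let $\Gamma_{pp'}=\mathbb E_\omega[q\chi_p\chi_{p'}]$, so that $\Gamma\succeq\mu\mu^\top$. Let $R_i$ be the coordinate projection onto the pairs containing $i$. The identity
$$\mathbb I\{p\cap p'=\emptyset\}=1-|p\cap p'|+\mathbb I\{p=p'\} \tag{7}$$
gives $H=\Gamma-\sum_iR_i\Gamma R_i+\mathrm{Id}$. The nonzero block of $R_i\Gamma R_i$ is a principal submatrix of $\mathbb E_\omega[q\,\omega\omega^\top]$, whose operator norm is at most $1+\sqrt2\|\mu\|$. Since $\sum_iR_i=2\,\mathrm{Id}$, we obtain $A\succeq-Ct\,\mathrm{Id}$.

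*Step 2: if $Y$ is symmetric, with operator norm at most $1$ and Frobenius norm at most $\sqrt t$, then $|\operatorname{tr}(AY)|\le C_1t^2$.* Consider the homogeneous multilinear quartic
$$Z=\sum_{p\cap p'=\emptyset}Y_{pp'}\chi_p\chi_{p'},$$
viewed as a polynomial on $\mathbb R^n$. Let $y$ be a standard Gaussian vector in $\mathbb R^n$. Then
$$|\operatorname{tr}(HY)|=|\mathbb E_\omega[qZ]|\le e\|Z(\omega)\|_t\le C\|Z(y)\|_t.$$
The first inequality uses flatness. The second is Jensen's inequality, conditionally on the signs of $y$.

We use the Gaussian inequality $\|F\|_t\le\mathbb E|F|+C\sqrt t\,\big\|\,\|\nabla F\|\,\big\|_t$, valid for locally Lipschitz $F$ (Pisier, 1986), and iterate it as in Adamczak and Wolff (2015). Let $F_0=|Z|$, and let $F_k(y)$ be the supremum of the $k$-th derivative of $Z$ at $y$ over $k$ unit vectors. Since $\|\nabla F_k\|\le F_{k+1}$ almost everywhere and $F_4$ is constant,
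$$\|Z(y)\|_t\le C\Big(t^{3/2}\max_{k\le3}\mathbb EF_k+t^2F_4\Big).$$
Each monomial of $Z$ collects six entries of $Y$, so $\mathbb EZ^2\le6t$. Bounding $F_k$ by the Euclidean norm of the derivative tensor gives $\mathbb EF_k^2\le24\,\mathbb EZ^2\le144t$.

For a unit vector $a\in\mathbb R^n$, the vector $(a_ia_j)_{i<j}$ has squared norm at most $1/2$. The three terms of (7) then give $|Z(a)|\le\frac12+1+\frac12$. By polarization, $F_4\le C$. Thus $\|Z(y)\|_t\le Ct^2$. Together with $|\mu^\top Y\mu|\le e^2t^2$, this proves Step 2.

*Step 3: the lower tail of $\gamma^\top A\gamma$.* Order the eigenvalues $\lambda_i$ of $A$ by decreasing absolute value, and apply Step 2 to matrices with the same eigenvectors.

Taking eigenvalues $\operatorname{sign}\lambda_i$ for $i\le t$, and zero elsewhere, gives $\sum_{i\le t}|\lambda_i|\le C_1t^2$. In particular, $|\lambda_i|\le C_1t$ for $i>t$.

Next put $b^2=\sum_{i>t}\lambda_i^2$, and take eigenvalues $\lambda_i/\max\{C_1t,b/\sqrt t\}$ for $i>t$, and zero elsewhere. This gives $b^2\le C_1t^2\max\{C_1t,b/\sqrt t\}$, so $b\le C_1t^{3/2}$.

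Let $\zeta_i$ be the coordinates of $\gamma$ in the eigenbasis. By Step 1,
$$\gamma^\top A\gamma\ge-Ct\sum_{i\le t}\zeta_i^2+\Big(\operatorname{tr}A-\sum_{i\le t}\lambda_i\Big)+\sum_{i>t}\lambda_i(\zeta_i^2-1).$$
Bernstein's inequality states that, for real $a_i$, the sum $\sum_ia_i(\zeta_i^2-1)$ exceeds $C(\|a\|_2\sqrt t+\|a\|_\infty t)$ with probability at most $e^{-t}$. Apply it to the first sum and to the negative of the last. With probability at least $1-2e^{-t}$, we get $\gamma^\top A\gamma\ge-C_2t^2$, for an absolute $C_2\ge1$. On this event, (6) is positive for $\eta=1/(2\sqrt{C_2}\,t)$. ∎

**Lemma 9.** *Let $\mathcal S$ be a family of nonempty sets, and put $a^2=\sum_{S\in\mathcal S}\|v_S\|^2$. Suppose that $\theta\ge K^{-2}$ and that $t^{|S|/2}\|v_S\|\le\theta a$ for all $S\in\mathcal S$. Then $a\le Cw\theta\sqrt t$.*

*Proof.* Assume $a>0$, and set
$$W=1+\eta\sum_{S\in\mathcal S}\chi_S\langle\xi,v_S\rangle,\qquad\eta=\frac1{e\theta a\sqrt{2t}}.$$
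Each of the at most $2^K$ values of $W-1$ is a centered Gaussian with standard deviation at most $K^2/5$. The maximum of their absolute values has $L^4$ norm at most $K^{5/2}$, so the moment hypothesis of Lemma 7 holds.

For flat $q$, orthogonality and (5) show that $\mathbb E_\omega[qW]$ is Gaussian with mean $1$ and variance at most $\eta^2\theta^2a^2e^2=1/(2t)$. It is therefore negative with probability at most $e^{-t}$. Lemma 7 gives $\eta a^2\le2w$. ∎

### 7.2 Proof of Theorem 5

Normalize so that $z_\phi=0$, $c_\phi=1$, and the image of $\phi$ spans $\mathcal F$. By invariance of the Gram matrix, $\rho\,\phi(\sigma)=\phi(\sigma\rho^{-1})$ defines an orthogonal representation of $\mathfrak S_K$ that preserves $Q=Q_\phi$. For a subgroup $G$, let $\Pi_G$ denote averaging over $G$. This is the orthogonal projection onto the vectors fixed by $G$.

The polytope $Q$ is the convex hull of at most $K!$ unit vectors. We may therefore take $w=C\sqrt{K\log K}$ in Section 7.1.

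**Lemma 10.** *Let $\Lambda_0,\dots,\Lambda_{T-1}$ be disjoint sets of $m$ labels, where $T$ is even and $m\ge100Tt^2$. Put*
$$L=\prod_{a<T}\operatorname{Sym}(\Lambda_a),\qquad L^+=\prod_{a<T/2}\operatorname{Sym}(\Lambda_a\cup\Lambda_{a+T/2}).$$
*Suppose that $v\in Q$ is fixed by $L$, and by an element of $L^+$ that exchanges $\Lambda_a$ with $\Lambda_{a+T/2}$ for every $a<T/2$. Then $\|v-\Pi_{L^+}v\|\le Cwt/m$.*

*Proof.* Match the labels of $\Lambda_a$ with those of $\Lambda_{a+T/2}$. This gives $n=Tm/2$ disjoint transpositions $\iota_1,\dots,\iota_n$, in $T/2$ classes of size $m$. Let $h_\omega$ be the product of the $\iota_i$ with $\omega_i=-1$. Then
$$f(\omega)=h_\omega v=\sum_S\chi_S(\omega)v_S,\qquad v_S=\prod_{i\in S}\frac{1-\iota_i}2\prod_{i\notin S}\frac{1+\iota_i}2\,v.$$
The map $f$ takes values in $Q$, and its coefficients are pairwise orthogonal.

The product of all the $\iota_i$ differs from the assumed exchange by an element of $L$. It therefore fixes $v$, so $v_S=0$ when $|S|$ is odd.

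Any permutation of the transpositions within a class is induced by conjugation by an element of $L$. Hence $\|v_S\|$ depends only on the numbers $k_a$ of elements of $S$ in each class. For $|S|=k\ge1$, the number of sets with the same counts is
$$\prod_a\binom m{k_a}\ge(m/k)^k. \tag{8}$$
We now bound three ranges of degrees.

*Degree two.* Put $a_2^2=\sum_{|S|=2}\|v_S\|^2$. By (8), each of these coefficients has norm at most $2a_2/m$. Lemma 8 gives $a_2^2\le(2a_2/m)\,Cwt$, so $a_2\le Cwt/m$.

*Degrees $4\le k\le m/(et)$.* Let $a^2$ be the sum of $\|v_S\|^2$ over this range. The function $k\mapsto(kt/m)^{k/2}$ is decreasing there, so (8) gives $t^{|S|/2}\|v_S\|\le a(4t/m)^2$. By Lemma 9,
$$a\le Cwt^{5/2}/m^2\le Cwt/m.$$

*Degrees $k>m/(et)$.* Consider three labels $i,i',j$ and a vector $u$ fixed by $(i\,i')$. Its average over $\operatorname{Sym}\{i,i',j\}$ is $(u+(i\,j)u+(i'j)u)/3$, which has nonnegative inner product with $u$. Also $\langle u,(i\,j)u\rangle=\langle u,(i'j)u\rangle$. Thus $\langle u,(i\,j)u\rangle\ge-\|u\|^2/2$, and so
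$$\left\|\frac{1-(i\,j)}2\cdot\frac{1+(i\,i')}2\right\|_{\rm op}^2\le\frac34. \tag{9}$$

A set $S$ of size $k$ contains at least $(k-T/2)/2$ disjoint couples of transpositions $(i\,j),(i'j')$ with $i,i'$ in the same block. For each couple, $(i\,i')$ fixes $v$, and the projection defining $v_S$ contains the factor $(1-(i\,j))/2$. Operators belonging to different couples commute. Since $k>36Tt$, inequality (9) yields
$$\|v_S\|^2\le(3/4)^{(k-T/2)/2}\le e^{-9t}.$$
The vectors $v_S$ with $S\ne\emptyset$ are orthogonal and parallel to the affine hull of $Q$, so at most $r$ of them are nonzero. This range thus contributes at most $re^{-9t}\le K^{-2}$ to the squared norm.

Together, the three ranges give $\delta:=\|v-v_\emptyset\|\le Cwt/m$. Hence $\|h_\omega v-v\|\le2\delta$ for every $\omega$.

Finally, a double coset of $L$ in $L^+$ is determined by the number of labels exchanged within each pair of blocks. Every $\rho\in L^+$ can therefore be written as $lh_\omega l'$ with $l,l'\in L$. Then $\|\rho v-v\|=\|h_\omega v-v\|\le2\delta$, and averaging over $\rho$ proves the lemma. ∎

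We now prove the theorem. Here $m=\lfloor K/T\rfloor\ge K/(2T)$. If $m<100Tt^2$, then $Tt\ge\sqrt{K/200}$, and the claim follows from $\|\mathbb E_{P_{\sigma,T}}\phi\|\le1$. Assume therefore that $m\ge100Tt^2$.

Condition on the labels in the last $\ell$ ranks. Let $\sigma_0$ place the other labels in the order of $\sigma$, with blocks $\Lambda_a$ indexed by $a\in\mathbb Z_T$. Let $\nu$ be the relabeling that sends the $j$-th label of $\Lambda_a$ to the $j$-th label of $\Lambda_{a+1}$.

For each divisor $T'$ of $T$, merge the blocks whose indices agree modulo $T'$. Let $L_{T'}$ be the group of permutations within these merged blocks, and put
$$v^{(T')}=\Pi_{L_{T'}}\Pi_{\langle\nu\rangle}\phi(\sigma_0)\in Q.$$
Then $v^{(T)}$ is the conditional mean of $\phi$ under the rotation law, and $v^{(1)}$ is its conditional mean under the uniform law.

Since $\nu$ normalizes $L_{T'}$, the vector $v^{(T')}$ is fixed by both $\nu$ and $L_{T'}$. For $T'\ge2$, the element $\nu^{T'/2}$ exchanges opposite merged blocks, and $v^{(T'/2)}=\Pi_{L_{T'/2}}v^{(T')}$. Lemma 10, applied to $T'$ blocks of size $Tm/T'$, gives
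$$\|v^{(T')}-v^{(T'/2)}\|\le CwtT'/K.$$
Summing over $T'=T,T/2,\dots,2$ yields $\|v^{(T)}-v^{(1)}\|\le CwtT/K$. When we average over the conditioning, $v^{(1)}$ averages to $z_\phi=0$. Substituting the values of $w$ and $t$ completes the proof. ∎

### 7.3 Proof of Theorem 4

Choose a power of two $T\in[90/\varepsilon,180/\varepsilon)$. If $T^2>K$, then $\varepsilon\sqrt K<180$. As $\varepsilon\le2$, all three assertions then hold for small enough $c$. Assume $T^2\le K$, and normalize $z_\phi=0$ and $c_\phi=1$. Let
$$\delta=CT\log(Kr)\sqrt{\log K/K}$$
be the bound of Theorem 5.

Under $P=P_{\sigma,T}$, a pair within a block is inverted with probability $1/2$. A pair from blocks $a<b$ is inverted with probability $(b-a)/T$. At most $TK$ pairs involve the last $\ell$ labels. Therefore
$$\mathcal E_P(\sigma)\le\frac1N\left(\frac{Tm(m-1)}4+\frac{m^2(T^2-1)}6+TK\right)\le\frac13+\frac4T. \tag{10}$$

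*Proof of Assertion (i).* Let $\sigma$ be the reverse of $d(0)$. Apply (3) to $P_{\sigma,T}$ with $h=0$. Using (10) and $\alpha\le2$,
$$\frac23-\frac4T\le\alpha\Big(\frac13+\frac4T\Big)+\beta+B\delta\le\frac{2-\varepsilon}3+\frac8T+B\delta.$$
Thus $B\delta\ge\varepsilon/6$, which gives the claim.

*Proof of Assertion (ii).* By Lemma 2, the pre-image decoder has a $(2-\varepsilon,0,2)$-guarantee. Apply (i).

*Proof of Assertion (iii).* Fix any $\sigma$. Let $P'$ draw from $P_{\sigma,T}$ with probability $1-1/T$, and return $\bar\sigma$ otherwise. Then $\mathcal E_{P'}(\sigma)\le1/3+5/T$, and the mean $h=\mathbb E_{P'}\phi$ is within $\delta$ of $\phi(\bar\sigma)/T$.

Put $\hat\sigma=d_\phi(h)$ and $u=\|\phi(\hat\sigma)-\phi(\bar\sigma)\|$. All embedded rankings are unit vectors, so optimality gives
$$0\le\langle h,\phi(\hat\sigma)-\phi(\bar\sigma)\rangle\le-\frac{u^2}{2T}+\delta u.$$
Hence $u\le2T\delta$. The scale $a$ in the distortion bound satisfies $2=2c_\phi^2\le DaN/2$, so
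$$\Delta_\tau(\hat\sigma,\bar\sigma)/N\le u^2/(aN)\le DT^2\delta^2.$$
The triangle inequality and the hypothesis now give
$$\frac23-\frac5T-DT^2\delta^2\le\mathcal E_{P'}(\hat\sigma)\le\frac{2-\varepsilon}3+\frac{10}T.$$
Thus $DT^2\delta^2\ge\varepsilon/6$, which proves (iii). ∎

### 7.4 Proof of Theorem 6

We combine the fence inequalities of Grötschel et al. (1985) with a form of Razborov's corruption lemma, obtained from Lemma 4 of Braun et al. (2015) with parameter $1/2$.

**Corruption lemma.** Let $n\equiv3\pmod4$ be sufficiently large. For $k\in\{0,1\}$, let $\mathbb E_k$ denote the uniform average over pairs $I,J\subseteq\{1,\dots,n\}$ with $|I|=|J|=(n+1)/4$ and $|I\cap J|=k$. If $X(I,J)=f(I)g(J)$ with $f,g\ge0$, then
$$\tfrac12\mathbb E_0X-\mathbb E_1X\le2^{-cn}\max X,$$
where the maximum is over these two families of pairs.

Rescale so that $\Delta_\tau\le\Delta_\phi\le(1+\varepsilon)\Delta_\tau$. Since $\mathrm{xc}(Q_\phi)\ge2$, we may assume that $\min\{K,\varepsilon^{-1/2}\}$ exceeds a large constant. Take the largest $n\equiv3\pmod4$ with $n\le\min\{K/2,(120\varepsilon)^{-1/2}\}$. Choose disjoint blocks $U_1,\dots,U_n,V_1,\dots,V_n$, each containing $m=\lfloor K/(2n)\rfloor\ge K/(4n)$ labels.

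Let $p_{ij}(\pi)$ be the fraction of pairs in $U_i\times V_j$ whose first label precedes the second in $\pi$. Define
$$f_I=1+\sum_{i,j\in I}p_{ij}-2\sum_{i\in I}p_{ii}.$$

*The function $f_I$ is nonnegative.* By averaging over one representative per block, it suffices to treat $m=1$. Suppose that $k$ indices $i\in I$ have $p_{ii}=1$. Any two of them satisfy $p_{ij}+p_{ji}\ge1$. Hence $f_I\ge1-k+\binom k2\ge0$.

*Its values encode disjointness.* Let $\pi_J$ list first the $V_j$ with $j\notin J$, then $U_j,V_j$ for each $j\in J$ in turn, and then all remaining labels. With $k=|I\cap J|$, we have $f_I(\pi_J)=1-k+\binom k2$. This equals $1$ for $k=0$ and $0$ for $k=1$.

*It is close to an affine function of $\phi$.* Let $E$ be either $\bigcup_{i,j\in I}U_i\times V_j$ or $\bigcup_{i\in I}U_i\times V_i$. Exchanging adjacent blocks produces two rankings $\sigma,\sigma'$ that disagree exactly on $E$, with $\sigma'$ placing the $U$-labels first. The number of pairs of $E$ whose $U$-label comes first in $\pi$ is
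$$\tfrac12\big(|E|+\Delta_\tau(\sigma,\pi)-\Delta_\tau(\sigma',\pi)\big).$$
Replacing $\Delta_\tau$ by $\Delta_\phi$ changes this by at most $\varepsilon N/2$. The result is affine in $\phi(\pi)$, because the terms $\|\phi(\pi)\|^2$ cancel. There is therefore a function $\tilde f_I$, affine in $\phi$, with
$$|\tilde f_I-f_I|\le\frac{3\varepsilon N}{2m^2}\le12\varepsilon n^2\le\frac1{10}.$$

By factorization, the matrix $(\tilde f_I(\pi_J)+1/10)_{I,J}$ is a sum of at most $\mathrm{xc}(Q_\phi)+1$ nonnegative matrices of rank one. Its entries lie in $[1,6/5]$ when $|I\cap J|=0$, and in $[0,1/5]$ when $|I\cap J|=1$. Summing the corruption lemma over the rank-one terms gives
$$\tfrac12-\tfrac15\le\tfrac65\big(\mathrm{xc}(Q_\phi)+1\big)2^{-cn},$$
which proves the theorem. ∎
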